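\documentclass[11pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{Identifying Noisy Tree Models by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that each variable of a graphical model on an unknown tree is observed
through an unknown noisy channel. Casanellas, Garrote-L\'opez and Zwiernik
deduced from results in phylogenetics that the observed distribution determines
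the tree, except that a leaf may trade places with its neighbour. We give a
short direct proof of their theorem. The number of inner nodes on any path turns
out to be the number of distinct matrices in an explicit list computed from the
pairwise marginals. The tree is read off from the paths for which this number is
one or two. The proof needs no determinants, no tree metric and no tree
reconstruction theorem. The same count works for linear tree models.
\end{abstract}

\maketitle

\section{Introduction}

The tree underlying a tree structured distribution can be learned by the
algorithm of Chow and Liu \cite{CL}. If the variables are corrupted by noise of
unknown and unequal strength, this algorithm may fail, and different trees may
explain the same observations. For Gaussian and for binary variables, Katiyar et
al.\ \cite{KHC,KSC} showed that the only ambiguity lies in exchanging leaves with
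their neighbours. The main theorem of Casanellas, Garrote-L\'opez and Zwiernik
\cite[Theorem~4.2]{CGZ} extends this to variables with any common number of
states and to general invertible noise channels. A version of it was obtained
independently in \cite[Lemma~1]{KBSC}.

The known proofs have two stages. First, logarithms of normalized determinants of
the pairwise marginals are shown to be positive lengths that add along paths.
Second, a tree is shown to be determined by such distances. In \cite{CGZ} the
work is delegated to Chang's theorem on latent trees \cite{Chang}, or
alternatively to the path-product formula and Buneman's uniqueness theorem
\cite{Buneman}; see also \cite{SS}. In \cite{KBSC,KHC,KSC} the second stage
consists of classifying all sets of four nodes and assembling the tree from them.
In \cite{CTAW} it is a recursion that groups siblings, creates their parent and
updates the distances. Ranks of flattenings can replace the first stage
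\cite{AR}, but the tree must then still be assembled from its splits or quartets.

The purpose of this paper is to replace both stages by one formula. Let
$M^{k^ei^e}$ be the matrix of the conditional distribution of the $i$-th
observation given the $k$-th. We prove that, for any two nodes $i\neq j$,
\[
\#\big\{(M^{k^ei^e})^{-1}M^{k^ej^e}:\ k\neq i,j\big\}
\;=\;\#\{\text{inner nodes on the path from $i$ to $j$}\}.
\]
The value one tells which nodes belong together, and the value two tells which of
the resulting groups are adjacent. This gives the theorem of \cite{CGZ} under its
original hypotheses (Theorem~\ref{th:main}). Besides the Markov property and
Bayes' rule, we use only the standard fact that a stochastic matrix with a
stochastic inverse is a permutation matrix, and we include its one-sentence proof.

The closest earlier idea is the sibling test of Choi, Tan, Anandkumar and Willsky
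\cite[Lemma~4]{CTAW}: two leaves $i,j$ are siblings exactly when the difference
of distances $d_{ik}-d_{jk}$ does not depend on $k$. This is the metric
counterpart of the case where our count is one. That this difference locates the
point where $k$ branches off the path is classical \cite{CR,WSSB}. An equality
between two of our matrices is a matrix form of the tetrad relations used in
quartet tests \cite{ACHKSZ,KSC,PT}. Cancelling unknown transition matrices
against an observed one is a device used for parameter recovery in
\cite{Chang,MR}. What we add, and have not seen elsewhere, is to count the
distinct values. Counting yields all the edges at once. It also requires only
that certain matrices differ, so lengths never have to be introduced.

Section~\ref{sec:problem} states the model and the assumptions.
Section~\ref{sec:count} proves the formula, and Section~\ref{sec:class} deduces
the theorem. The remainder is not needed for that proof. It shows that two
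companion results of \cite{CGZ} follow in the same way, namely exact recovery of
the tree (Section~\ref{sec:exact}) and the theorem for linear models
(Section~\ref{sec:linear}).

We keep the notation of \cite{CGZ}:
\begin{enumerate}
\item[$T^*$] the unknown tree,
\item[$T^e$] the tree $T^*$ with a new leaf $i^e$ attached to every node $i$,
\item[$\overline{T^e}$] the tree $T^e$ with its nodes of degree two suppressed,
\item[$\overline{uv}$] the path from $u$ to $v$ in $T^e$, endpoints included.
\end{enumerate}

\section{Problem formulation}\label{sec:problem}

\subsection{Noisy tree distributions}

Let $T^*$ be a tree on $V=\{1,\ldots,d\}$. We take $d\geq 3$, since otherwise
there is only one such tree. A node is \emph{inner} if it is not a leaf. Fix an
inner node $\rho$ of $T^*$ and orient the edges of $T^e$ away from it.

Every node $u$ of $T^e$ carries a variable $Y_u$ with $r\geq 2$ states. For
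$i\in V$, the variable $Y_i=X_i$ is hidden and $Y_{i^e}=X_i^e$ is its corrupted
version. The joint distribution is
\begin{equation}\label{eq:model}
\P(Y=y)\;=\;p_\rho(y_\rho)\prod_{u\to v}M^{uv}_{y_u,y_v},
\end{equation}
where $p_\rho$ is the distribution of $Y_\rho$, and the row-stochastic matrix
$M^{uv}$ gives the conditional distribution of $Y_v$ given $Y_u$. Once $y_v$ is
fixed, the product splits over the components of $T^e$ with $v$ removed. This
gives the Markov property
\begin{equation}\label{eq:markov}
Y_u\indep Y_w\mid Y_v\qquad\text{whenever }v\in\overline{uw}.
\end{equation}
We are given only the distribution $p$ of $X^e=(X^e_1,\ldots,X^e_d)$. The
hypotheses of \cite{CGZ} are the following.
\begin{enumerate}
\item[(A1)] All entries of $p_\rho$ are positive.
\item[(A2)] The matrices $M^{uv}$ on the edges $u\to v$ of $T^e$ are invertible,
and none of them is a permutation matrix.
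\end{enumerate}

\subsection{The equivalence class of $T^*$}\label{sec:equiv}

For $i\in V$, put $c(i)=i$ if $i$ is an inner node of $T^*$, and let $c(i)$ be
the neighbour of $i$ in $T^*$ if $i$ is a leaf. As $d\geq3$, this maps $V$ onto
the inner nodes of $T^*$. We call the fibres of $c$ \emph{clusters}.

A node has degree two in $T^e$ exactly when it is a leaf $i$ of $T^*$, and
suppressing it replaces the path $c(i)-i-i^e$ by a single edge. So
$\overline{T^e}$ is the subtree of $T^*$ on its inner nodes, with a leaf $i^e$
attached to $c(i)$ for every $i\in V$; see Figure~\ref{fig:chain}.

The class $[T^*]$ consists of the trees $S$ on $V$ for which $\overline{S^e}$ and
$\overline{T^e}$ agree up to the names of their inner nodes. To recover $[T^*]$
is therefore to recover $\overline{T^e}$ with its leaf labels.

\begin{figure}[ht]
\begin{tikzpicture}[scale=.95,
  obs/.style={circle,fill=black,minimum size=5pt,inner sep=0pt},
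  hid/.style={circle,draw,minimum size=5pt,inner sep=0pt}]
\foreach \n in {1,...,5}{
  \node[hid,label=above:{$\n$}] (h\n) at (\n,1) {};
  \node[obs,label=below:{$\n^e$}] (o\n) at (\n,0) {};
  \draw (h\n)--(o\n);
  \node[obs,label=below:{$\n^e$}] (q\n) at (\n+6,0) {};}
\draw (h1)--(h2)--(h3)--(h4)--(h5);
\node[hid] (a) at (7.5,1) {};
\node[hid] (b) at (9,1) {};
\node[hid] (c) at (10.5,1) {};
\draw (q1)--(a)--(b)--(c)--(q5) (q2)--(a) (q3)--(b) (q4)--(c);
\end{tikzpicture}
\caption{The trees $T^e$ (left) and $\overline{T^e}$ (right) when $T^*$ is a
chain on five nodes. The clusters are $\{1,2\}$, $\{3\}$ and $\{4,5\}$.}
\label{fig:chain}
\end{figure}

\section{Counting the nodes on a path}\label{sec:count}

\subsection{Transition matrices between arbitrary nodes}

Assume (A1) and (A2). An invertible matrix has no zero column, so positivity of
the marginal distribution passes from the root along every edge. Hence, for
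\emph{any} nodes $u,v$ of $T^e$, we may define a stochastic matrix $M^{uv}$ by
$M^{uv}_{a,b}=\P(Y_v=b\mid Y_u=a)$.

\begin{lem}\label{lem:M}
For all nodes $u,v,w$ of $T^e$:
\begin{enumerate}
\item[(i)] $M^{uw}=M^{uv}M^{vw}$ if $v\in\overline{uw}$;
\item[(ii)] $M^{uv}$ is invertible;
\item[(iii)] $M^{uv}M^{vu}\neq I$ if $u\neq v$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is immediate from \eqref{eq:markov}. For an edge $u\to v$, Bayes' rule
obtains $M^{vu}$ from the transpose of $M^{uv}$ by a positive rescaling of rows
and columns. So (ii) holds for adjacent nodes in either order, and then for all
nodes by (i).

The walk from $u$ to $v\neq u$ and back crosses each of its edges in both
directions. Thus (i) gives $M^{uv}M^{vu}=AMB$, where $A,B$ are stochastic and $M$
is one of the matrices in (A2). If $AMB=I$, then $M^{-1}=BA$ is stochastic. In
that case $x\mapsto xM$ is a linear bijection of the probability simplex onto
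itself, so it permutes the vertices and $M$ is a permutation matrix. This
contradicts (A2) and proves (iii).
\end{proof}

\subsection{The counting formula}

For distinct $i,j\in V$ define
\begin{equation}\label{eq:N}
N_{ij}\;:=\;\#\big\{(M^{k^ei^e})^{-1}M^{k^ej^e}:\ k\in V\setminus\{i,j\}\big\},
\end{equation}
where equal matrices are counted once. Only observed variables appear here, so
$N_{ij}$ is a function of $p$.

\begin{prop}\label{prop:count}
The path $\overline{ij}$ contains exactly $N_{ij}$ inner nodes of $T^*$.
\end{prop}

\begin{proof}
For any node $u$ of $T^e$ put $Q(u)=(M^{ui^e})^{-1}M^{uj^e}$. Given
$k\in V\setminus\{i,j\}$, let $m$ be the node of $\overline{ij}$ nearest to $k$.
The paths from $k^e$ to $i^e$ and to $j^e$ both pass through $m$, so
Lemma~\ref{lem:M}(i) and (ii) give
\[
Q(k^e)\;=\;(M^{k^em}M^{mi^e})^{-1}M^{k^em}M^{mj^e}\;=\;Q(m).
\]

The nodes $m$ that arise in this way are precisely the inner nodes of $T^*$ on
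$\overline{ij}$. Indeed, a node strictly between $i$ and $j$ is inner, and it
arises from $k=m$. An endpoint arises if and only if it has a neighbour in $T^*$
off the path, that is, if and only if it is inner.

It remains to show that $Q(u)\neq Q(v)$ for two distinct such nodes. Say that $u$
is the one nearer to $i$. By Lemma~\ref{lem:M}(i),
\[
M^{vi^e}Q(u)\;=\;M^{vu}M^{uj^e}\;=\;M^{vu}M^{uv}M^{vj^e},
\qquad\text{while}\qquad M^{vi^e}Q(v)\;=\;M^{vj^e}.
\]
These differ, because $M^{vj^e}$ is invertible and $M^{vu}M^{uv}\neq I$.
\end{proof}

\section{Identifying $T^*$ from the counts}\label{sec:identify}

\subsection{Recovering the equivalence class}\label{sec:class}

We can now prove \cite[Theorem~4.2]{CGZ}.

\begin{thm}\label{th:main}
Under (A1) and (A2), the distribution $p$ of $X^e$ determines the class $[T^*]$.
\end{thm}

\begin{proof}
The inner nodes of $T^*$ on $\overline{ij}$ form the path from $c(i)$ to $c(j)$.
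So, by Proposition~\ref{prop:count},
\[
N_{ij}=1\iff c(i)=c(j),\qquad
N_{ij}=2\iff c(i)\text{ and }c(j)\text{ are adjacent}.
\]
The first equivalence gives the clusters. Take one node for each cluster, join
two clusters when $N_{ij}=2$ for a member $i$ of one and a member $j$ of the
other, and attach each $i^e$ to the cluster containing $i$. By the description in
Section~\ref{sec:equiv}, the result is $\overline{T^e}$.
\end{proof}

The construction uses nothing but $p$, and only its pairwise marginals. In
particular, any tree that produces $p$ from parameters satisfying (A1) and (A2)
belongs to $[T^*]$.

\begin{ex}
Let $T^*$ be the chain of Figure~\ref{fig:chain}, with $r=2$ and $p_\rho$
uniform. The matrices
$B(t)=\frac12\left(\begin{smallmatrix}1+t&1-t\\1-t&1+t\end{smallmatrix}\right)$
satisfy $B(s)B(t)=B(st)$. Put $B(\theta)$ on the edges of $T^*$ and $B(\eta_i)$
on the edge $i\to i^e$, where $\theta,\eta_i\in(0,1)$. Then
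\[
(M^{k^ei^e})^{-1}M^{k^ej^e}
\;=\;B\big(\eta_i^{-1}\eta_j\,\theta^{|k-j|-|k-i|}\big).
\]
The noise at $k$ has cancelled, and the noise at $i$ and $j$ does not affect the
count. For $(i,j)=(1,2)$, $(2,3)$ and $(2,4)$, the exponent ranges over $\{-1\}$,
$\{1,-1\}$ and $\{2,0,-2\}$ respectively. Hence $N_{12}=1$, $N_{23}=2$ and
$N_{24}=3$.
\end{ex}

\begin{rem}
Lemma~\ref{lem:M}(iii) was applied only to inner nodes of $T^*$. It is therefore
enough to exclude permutation matrices on the edges between two such nodes
(compare \cite[Condition~3]{ACHKSZ}). For instance, some variables may be
observed without noise. Under this weaker hypothesis every $S\in[T^*]$ produces
$p$, so the theorem is sharp. To see this, give each edge $u\to v$ of
$\overline{T^e}$ the matrix $M^{uv}$, subdivide leaf edges to obtain $S^e$, and
put the identity on one half of each subdivided edge and $M^{uv}$ on the other.
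\end{rem}

\subsection{Recovering $T^*$ exactly}\label{sec:exact}

To pass from $[T^*]$ to $T^*$ we must decide which member of each cluster is the
inner node. Let $\tau^2_{uv}=\det(M^{uv}M^{vu})$, which is positive by Bayes'
rule and Lemma~\ref{lem:M}(ii). The next condition is stated in \cite{CGZ} in
terms of $-\log\tau_{uv}^2$.
\begin{enumerate}
\item[(A4)] If $i$ is a leaf of $T^*$ and $u=c(i)$, then
$\tau^2_{uu^e}>\tau^2_{ui^e}$.
\end{enumerate}
We obtain the statement about the tree in \cite[Theorem~4.8]{CGZ}.

\begin{cor}
Under (A1), (A2) and (A4), the distribution $p$ determines $T^*$.
\end{cor}

\begin{proof}
Let $u$ be the inner node of a cluster. Multiplying (A4) by $\tau^2_{k^eu}$ and
using Lemma~\ref{lem:M}(i), we get $\tau^2_{k^eu^e}>\tau^2_{k^ei^e}$ for every
other member $i$ of the cluster and every $k\in V\setminus\{u,i\}$. This property
of $u$ can be checked from $p$, and two members of a cluster cannot both have it.
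\end{proof}

\section{Extension to linear models}\label{sec:linear}

The proofs of Proposition~\ref{prop:count} and Theorem~\ref{th:main} use the
model only through Lemma~\ref{lem:M}. We now check that lemma for the linear tree
models of \cite{ACHKSZ,CGZ}, which include the Gaussian ones.

Let the $Y_u$ be square-integrable random vectors of a common dimension that
satisfy \eqref{eq:markov}. Suppose that $\E[Y_v\mid Y_u]$ is affine in $Y_u$ for
every edge $u\to v$ of $T^e$. Write $\Sigma_{uv}$ for the cross-covariance matrix
of $Y_u$ and $Y_v$. The hypotheses of \cite[Theorem~6.3]{CGZ} are:
\begin{enumerate}
\item[(AL1)] $\Sigma_{vv}$ is positive definite for all $v\in V$;
\item[(AL2)] $\det\Sigma_{uv}\neq0$ and
$\Sigma_{vu}\Sigma_{uu}^{-1}\Sigma_{uv}\neq\Sigma_{vv}$ for all edges $u\to v$ of
$T^e$.
\end{enumerate}
The matrices $\Sigma_{i^ei^e}$ are then positive definite too, since a vector in
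the kernel of $\Sigma_{i^ei^e}$ lies in the kernel of $\Sigma_{ii^e}$.

\begin{thm}\label{th:linear}
Under (AL1) and (AL2), the covariance matrix of $X^e$ determines the class
$[T^*]$.
\end{thm}

\begin{proof}
Centre all the variables and set $M^{uv}:=\Sigma_{uu}^{-1}\Sigma_{uv}$. The
matrices in \eqref{eq:N} now depend only on the covariance matrix of $X^e$, so it
suffices to verify (i)--(iii) of Lemma~\ref{lem:M}.

Part (i) says that $\Sigma_{uw}=\Sigma_{uv}\Sigma_{vv}^{-1}\Sigma_{vw}$ for
$v\in\overline{uw}$. This is clear if $v\in\{u,w\}$. Otherwise one of $u,w$ is a
descendant of $v$, and by transposing the identity we may assume it is $w$.
Conditioning successively along the directed path from $v$ to $w$ shows that
$\E[Y_w\mid Y_v]$ is linear in $Y_v$, and so equals
$\Sigma_{wv}\Sigma_{vv}^{-1}Y_v$. By \eqref{eq:markov} we have
$\Sigma_{uw}=\E\big[Y_u\,\E[Y_w\mid Y_v]^T\big]$, which gives (i). Part (ii)
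follows from (i) and (AL2).

For an edge $u\to v$, the matrix $C=\Sigma_{vu}\Sigma_{uu}^{-1}\Sigma_{uv}$ is
positive definite. The difference $\Sigma_{vv}-C$ is the covariance matrix of
$Y_v-\E[Y_v\mid Y_u]$, so it is positive semidefinite, and it is nonzero by
(AL2). Hence the eigenvalues of $\Sigma_{vv}^{-1/2}C\Sigma_{vv}^{-1/2}$ lie in
$(0,1]$ and are not all equal to one. Their product is $\det(M^{uv}M^{vu})$,
which thus lies in $(0,1)$. By (i) this determinant is multiplicative along
paths, so it is less than one for all $u\neq v$. This proves (iii).
\end{proof}

\end{document}
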